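# On the Lifespan of Fourier Features in Modular Addition: Exact Dynamics, Majority Voting, and a Transition at Loss 1/p

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang, Chen and Yang (2026) proved that a two-layer quadratic network trained on addition modulo $p$ keeps a single-frequency pattern while its weights stay within a constant factor of their initial size. They derived phase alignment and a lottery among frequencies for an approximate flow. We analyze the **exact cross-entropy gradient flow**, with the same architecture and initializations and with polynomial width, until the task is learned. Every neuron follows the approximate flow, on a slowed clock, while the average loss falls from $\log p$ to order $1/p$. The loss falls at an explicit time, all inputs become correctly classified, and the logits equal the predicted flawed indicator up to a small error. The level $1/p$ is **sharp**: at loss $p^{-1-\gamma}$, for small $\gamma>0$, the neurons have acquired a third harmonic of relative size $\Theta(\gamma)$. With separate embeddings for the two operands this transition does not occur, and the loss tends to zero.

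## 1 Introduction

Modular addition is one of the few tasks for which the weights of a trained network can be read directly. They are sinusoids, their phases match across layers, and many neurons together produce a peak at the correct sum (Nanda et al., 2023; Gromov, 2023).

He et al. (2026a) gave a neuron-by-neuron account of these patterns. Their theorem on the exact flow preserves a single-frequency initialization during an initial stage in which the loss is still $\log p-o(1)$. Their alignment and lottery results concern a *decoupled flow*, in which the softmax is replaced by the uniform distribution. Their formula for the logits assumes an idealized population of neurons. Three questions remain.

- **(Q1) Training Dynamics:** Does the exact flow follow the decoupled flow once the softmax is far from uniform?
- **(Q2) Mechanism:** Does a finite network, with both layers trained jointly, reach the majority-voting solution?
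- **(Q3) Lifespan:** How long does that solution last?

Theorem 3.1 answers (Q1) and (Q2) affirmatively. The reason is that the gradient points in the decoupled direction whenever the softmax is nearly uniform *over the wrong classes*. This remains true long after the correct class has taken almost all the probability.

For (Q3), Theorem 3.2 shows that the solution lasts until the loss is of order $1/p$ and then deforms, at a rate that we determine up to constants. Theorem 4.1 traces the deformation to the embedding shared by the two operands.

### 1.1 Related Work

**Modular Addition.** Morwani et al. (2024), Tian (2024), Wang and Wang (2025) and Kunin et al. (2025) explain Fourier features through margins, loss landscapes, mean-field dynamics and alternating flows, respectively. The decoupled equations, their two conserved quantities and the flawed indicator are due to He et al. (2026a).

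The closest later work is He et al. (2026b). It treats arbitrary finite groups, using an approximation of a projected flow at small output scale, followed by a second stage that trains only scalar multipliers. Wang et al. (2026) identify the winning frequency through blow-up times of a truncated flow. Yarotsky et al. (2026) describe the full trajectory of a complex multiplicative model under squared loss as the initialization vanishes. Neelakantan Memana (2026) shows that a single-neuron network need not align with one frequency. Appendix C compares the closest results with ours.

**Training Dynamics of Neural Networks.** Our proof uses two known ideas. Wide networks inherit the symmetries of their data (Hajjar and Chizat, 2023; Maass and Fontbona, 2024). Convexity of the loss in the output damps finite-width fluctuations (Chen et al., 2020; Glasgow et al., 2025). We apply them close to a blow-up, and we prove the estimates we need directly.

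**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\mathbb E_x$ for the average over $\mathbb Z_p$, $\mathrm{smax}$ for the softmax, and $z^*$ for the complex conjugate. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the exponent $a$ in Assumption 2.2.

## 2 Preliminaries

**Two-Layer Neural Network.** Let $p$ be a prime and $\omega=2\pi/p$. A neuron is a pair $w=(\theta,\xi)$ of real functions on $\mathbb Z_p$. We measure weights in units of the initialization scale $\kappa$, so the trained weights are $W_m=\kappa w_m$ for $m\in[M]$. The logit of class $j$ on input $(x,y)$ is

$$
f(x,y,j)=\kappa^3\sum_{m=1}^M\Phi(w_m)(x,y,j),\qquad \Phi(w)(x,y,j)=\xi(j)\big(\theta(x)+\theta(y)\big)^2 .
$$

**Gradient Flow.** The average loss is $\ell(f)=-\mathbb E_{x,y}\log\mathrm{smax}(f(x,y,\cdot))_{x+y}$. As in He et al. (2026a), all weights follow the gradient flow of the summed loss,

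$$
\partial_tW=-\nabla_W(p^2\ell).
$$

We write $\ell(t)$ for the average loss at time $t$. It is nonincreasing.

**Discrete Fourier Transform.** Put $\hat\theta(k)=\mathbb E_x\theta(x)e^{-i\omega kx}$. For $k\in[\frac{p-1}2]$, define magnitudes and phases by

$$
g^k=2\hat\theta(k)=\alpha^ke^{i\phi^k},\qquad r^k=2\hat\xi(k)=\beta^ke^{i\psi^k}.
$$

We use the norms

$$
\|w\|_2^2=\mathbb E\theta^2+\mathbb E\xi^2,\qquad \|w\|_A=\sum_{k\in\mathbb Z_p}\big(|\hat\theta(k)|^2+|\hat\xi(k)|^2\big)^{1/2}.
$$

They satisfy $\|w\|_\infty\le\|w\|_A\le\sqrt p\,\|w\|_2$.

**Assumption 2.1 (Initialization).** Fix $d\in[\frac{p-1}2]$. Independently for each neuron, draw a uniformly random $d$-element set $\mathcal K_m\subseteq[\frac{p-1}2]$ and independent uniform phases. Set

$$
\theta_m(x)=\sum_{k\in\mathcal K_m}\cos(\omega kx+\phi_m^k),\qquad \xi_m(j)=\sum_{k\in\mathcal K_m}\cos(\omega kj+\psi_m^k).
$$

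The cases $d=1$ and $d=\frac{p-1}2$ are the single-frequency and multi-frequency initializations of He et al. (2026a).

**Assumption 2.2 (Scaling).** For a fixed $a\in(0,\frac12]$, the prime $p$ is sufficiently large and

$$
M\ge p^{2000/a},\qquad M^{-2+a}\le\kappa\le M^{-1/3-a}.
$$

We have not optimized the exponent in the width.

## 3 Training Dynamics for Feature Emergence

### 3.1 Background: The Decoupled Flow

Replace the softmax by the uniform distribution and multiply time by $p\kappa$. The result is the decoupled flow $\bar w_m(s)$, in which each frequency evolves separately:

$$
g'=2g^*r,\qquad r'=g^2. \tag{3.1}
$$

We call a pair $(m,k)$ with $k\in\mathcal K_m$ a *ticket*. Its initial misalignment $D_m^k=2\phi_m^k-\psi_m^k$ is taken in $(-\pi,\pi]$. The winning frequency of neuron $m$ is $k_m=\arg\min_k|D_m^k|$. A perfectly aligned ticket blows up at time

$$
s_\infty=\log(1+\sqrt2)/\sqrt2 .
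$$

**Progress Measures.** The aligned single-frequency neurons at frequency $k$ form the cone

$$
\mathcal U_k=\big\{\beta\big(\sqrt2\cos(\omega kx+\phi),\ \cos(\omega kj+2\phi)\big):\beta\ge0,\ \phi\in\mathbb R\big\}.
$$

Since $\|\Phi(w)\|_\infty\le4\|w\|_A^3$, we weight each neuron by $\|w_m\|_A^3$. The weighted relative distance from the predicted pattern, and the weighted relative size of the third harmonic, are

$$
\mathrm{Dev}=\frac{\sum_m\|w_m\|_A^2\operatorname{dist}_A(w_m,\mathcal U_{k_m})}{\sum_m\|w_m\|_A^3},\qquad
\mathrm{Har}=\frac{\sum_m\|w_m\|_A^2\cdot2|\hat\theta_m(3k_m)|}{\sum_m\|w_m\|_A^3}.
$$

Clearly $\mathrm{Har}\le\mathrm{Dev}$. Our errors are expressed through the current loss:

$$
\zeta(t)=\big(p\min\{\ell(t),1\}\big)^{-1/2},\qquad \Gamma(t)=\frac{\log(1+\zeta(t))}{\log p}.
$$

### 3.2 From the Lottery to a Trained Network

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there is a constant $\gamma_0>0$ such that the following hold with probability at least $1-M^{-a/300}$. Let $\mathcal T=\{t:p^{-1-\gamma_0}\le\ell(t)\le\log p-1\}$.*

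*(i) (Lottery.) There is an increasing clock $s(t)$ such that, whenever $\ell(t)\ge p^{-1-\gamma_0}$, every neuron satisfies*

$$
\|w_m(t)-\bar w_m(s(t))\|_A\lesssim\Gamma(t)\,\|\bar w_m(s(t))\|_A .
$$

*(ii) (Learning time.) The loss passes through the whole range $[p^{-1-\gamma_0},\log p-1]$. At every $t\in\mathcal T$, all $p^2$ inputs are classified correctly and*

$$
|p\kappa t-s_\infty|\le M^{-a/2}.
$$

*(iii) (Single frequency and alignment.) For $t\in\mathcal T$ we have $\mathrm{Dev}(t)\lesssim\Gamma(t)$. A set of at most $M^{1-a/5}$ neurons, determined at initialization, carries all but a fraction $M^{-a}$ of $\sum_m\|w_m(t)\|_A^3$.*

*(iv) (Majority voting.) If $C/p\le\ell(t)\le\log p-1$, there is $L>0$ with $\ell(t)\asymp\log(1+pe^{-L})$ such that, uniformly in $(x,y,j)$,*

$$
f(x,y,j)=L\Big(\mathbf 1_{j=x+y}+\tfrac12\mathbf 1_{j=2x}+\tfrac12\mathbf 1_{j=2y}\Big)+O(\zeta(t)).
$$

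The proof is in Appendix A. For fixed $\gamma\in(0,1)$, at loss $p^{-1+\gamma}$ the errors in (i), (iii) and (iv) are $O(p^{-\gamma/2})$. The decoupled flow is therefore accurate well after the task has been learned.

Part (iii) shows that there is also a lottery *between* neurons. Only the best-aligned ones contribute to the output, so the equal magnitudes assumed in the voting argument of He et al. (2026a, §4) do not arise. Their formula for the logits nevertheless holds.

### 3.3 Breakdown of the Single-Frequency Pattern

**Theorem 3.2.** *On the same event, suppose that $\ell(t)=p^{-1-\gamma}$ with $C/\log p\le\gamma\le\gamma_0$. Then*

$$
\mathrm{Har}(t)\asymp\mathrm{Dev}(t)\asymp\gamma,
$$

*and for all $x\ne y$,*

$$
f(x,y,x+y)-2f(x,y,2x)\asymp\gamma\log p .
$$

Thus the bound $\mathrm{Dev}\lesssim\Gamma$ is attained in this range. The third harmonic does not vanish as $M\to\infty$, so it is not a finite-width effect. The second display shows that the network starts to correct its flawed indicator: the ghost peaks at $2x$ and $2y$ fall below half of the true peak.

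### 3.4 Proof Overview

We compare the exact flow with the decoupled flow through a *symmetrized flow*, whose logits are averaged over the affine group of $\mathbb Z_p$.

**Step 1: The decoupled flow (§A.2).** At time $s_\infty-\tau$, a ticket with initial misalignment $D$ has size of order $(\tau+D^2)^{-1}$. About $Md\sqrt\tau$ tickets dominate the output, which has size $\kappa^3Md\,\tau^{-5/2}$. The upper bound on $\kappa$ makes the output reach order one at a small value of $\tau$, after the lottery is decided. The lower bound ensures that many tickets are then voting.

**Step 2: Before the transition (§A.3).** Under the flawed indicator, the two ghost classes have total softmax weight $2e^{L/2}$ and the other wrong classes have weight $p-3$. While $e^{L/2}\ll p$, the residual is close to a multiple of the initial residual. This ends at $L\approx2\log p$, where the loss is of order $1/p$.

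**Step 3: After the transition (§A.4).** The ghosts push $\theta(x)$ in the direction $-\xi(2x)\theta(x)$. The identity $2\cos v\cos2v=\cos v+\cos3v$ produces the third harmonic.

**Step 4: Finite width (§A.5).** Monotonicity of the softmax keeps the exact flow close to the symmetrized flow.

## 4 Theoretical Extensions

Consider separate embeddings, so that $w=(\theta^1,\theta^2,\xi)$ and

$$
\Phi(w)=\xi(j)\big(\theta^1(x)+\theta^2(y)\big)^2 .
$$

Initialize as in Assumption 2.1 with three independent phases per ticket, and put $D=\phi^1+\phi^2-\psi$. The cone $\mathcal U_k$ now consists of three cosines of frequency $k$ with equal amplitudes and $\psi=\phi^1+\phi^2$. The norms and $\mathrm{Dev}$ are defined as before, with three components.

**Theorem 4.1.** *Under Assumption 2.2, the following hold for this network with probability at least $1-M^{-a/300}$.*

*(i) Whenever $e^{-p^2}\le\ell(t)\le\log p-1$, we have $\mathrm{Dev}(t)\le M^{-a/30}$, and for some $L>0$,*

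$$
\big\|f-L(\mathbf 1_{j=x+y}-1/p)\big\|_\infty\le M^{-a/30}.
$$

*(ii) From time $(1+M^{-a/2})/(p\kappa)$ onward, $\ell(t)\le p^{-3}$ and every input is classified correctly. Moreover, $\ell(t)\to0$ as $t\to\infty$.*

The proof is in Appendix B. With separate embeddings there are no ghost classes, and the symmetrized flow coincides with the decoupled flow.

## 5 Conclusion

At polynomial width, the exact gradient flow learns modular addition through the lottery, phase alignment and majority voting. With a shared embedding, this description holds down to loss of order $1/p$ and fails beyond it. Our results assume a quadratic activation, the full dataset and equal initial magnitudes. They do not cover Gaussian initialization or small widths. For the shared embedding, the trajectory below loss $p^{-1-\gamma_0}$ remains open.

## A Proof of Results in Section 3

Put $Q=M^{a/100}\ge p^{20}$. For $s<s_\infty$, define

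$$
\tau=s_\infty-s,\qquad N=Md\sqrt\tau,\qquad \tau_c=(\kappa^3Md)^{2/5},\qquad \Lambda=\kappa^3N\tau^{-3}=(\tau_c/\tau)^{5/2}.
$$

Assumption 2.2 gives $M^{-2}\le\tau_c\le Q^{-100}$ and $Md\sqrt{\tau_c}=(Md)^{6/5}\kappa^{3/5}\ge Q^{60}$. We only consider $\tau\ge\tau_c/p$, where

$$
N\ge Q^{59},\qquad \Lambda\le p^{5/2}.
$$

Set $\tau_0=p^{10}\tau_c$. A time is *early* if $\tau>\tau_0$ and *late* otherwise. Put $h=p$ at early times and $h=1$ at late times. A prime on a time-dependent quantity denotes $d/ds$, understood as an upper Dini derivative for norms.

### A.1 Preliminary: Gradient Computation and Symmetry

For arrays $K,H$ on $\mathbb Z_p^3$, let

$$
\langle\!\langle K,H\rangle\!\rangle=\mathbb E_{x,y}\sum_jKH,\qquad \|K\|_1=\langle\!\langle|K|,1\rangle\!\rangle .
$$

Let $V_K(w)$ be the gradient of $w\mapsto\langle\!\langle K,\Phi(w)\rangle\!\rangle$ for the inner product of $\|\cdot\|_2$. Every kernel $K$ below is symmetric in $(x,y)$ and has $\sum_jK=0$. Hence

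$$
V_K(w)=\Big(4\,\mathbb E_y\sum_jK\,\xi(j)\big(\theta(x)+\theta(y)\big),\ \ p\,\mathbb E_{x,y}K\big(\theta(x)+\theta(y)\big)^2\Big). \tag{A.1}
$$

The second component has mean zero. All our flows therefore preserve $\mathbb E\xi=0$, and we consider only such neurons. Write $V_K(w,v)$ for the symmetric bilinear map with $V_K(w,w)=V_K(w)$.

Define the residual $R(H)=\mathbf 1_{j=x+y}-\mathrm{smax}(H)$. The exact flow is

$$
\partial_tw_m=p\kappa V_{R(f)}(w_m).
$$

For $K_0=R(0)=\mathbf 1_{j=x+y}-1/p$, formula (A.1) gives

$$
V_{K_0}(w)=\Big(4\,\mathbb E_y\xi(x+y)\theta(y),\ \ 2\,\mathbb E_x\theta(x)\theta(j-x)-2(\mathbb E\theta)^2\Big).
$$

In Fourier coordinates this is (3.1), with zero velocity on the constant mode.

An affine map $T=(\mu,b)\in\mathbb Z_p^\times\times\mathbb Z_p$ acts on neurons and arrays by

$$
Tw=\big(\theta(\mu x+b),\,\xi(\mu j+2b)\big),\qquad TH=H(\mu x+b,\mu y+b,\mu j+2b).
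$$

We have $\Phi(Tw)=T\Phi(w)$, $R(TH)=TR(H)$ and $V_{TK}(Tw)=TV_K(w)$. The action preserves all our norms, the initial law of a neuron, and its multiset $\{|D_m^k|\}_k$. Let $\Pi$ be the average over all $T$.

**Lemma A.1.** *Let $K$ be invariant under the affine group. Then*

$$
\|V_K(w,v)\|_A\lesssim\|K\|_1\|w\|_A\|v\|_A,\qquad \|V_K(w,v)\|_2\lesssim\|K\|_1\|w\|_A\|v\|_2 .
$$

*If $|J|\le\varepsilon|K|$ entrywise, then $\|V_J(w)\|_A\lesssim\sqrt p\,\varepsilon\|K\|_1\|w\|_A^2$.*

*Proof.* By translation invariance, each of the three marginals of $|K|$ is uniform. Expand $w$ and $v$ in characters in the bilinear version of (A.1). Each resulting term is multiplied by a character under translation. It is therefore a multiple of a character, with coefficient $O(\|K\|_1)$ times the product of the two Fourier coefficients. Summing gives the first bound.

For the second bound, pair with a test neuron. Bound the factor from $w$ by its supremum, and apply Cauchy–Schwarz with respect to $|K|$ to the other two factors. Finally, uniform marginals give $\|V_J(w)\|_\infty\lesssim\varepsilon\|K\|_1\|w\|_A^2$, which implies the last bound. ∎

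**Lemma A.2.** *For all arrays $H_1,H_2$, we have $\langle\!\langle R(H_1)-R(H_2),H_1-H_2\rangle\!\rangle\le0$. If $\|H_1-H_2\|_\infty\le\varepsilon\le1$, then $|R(H_1)-R(H_2)|\lesssim\varepsilon|R(H_2)|$ entrywise and $\ell(H_1)\asymp\ell(H_2)$.*

*Proof.* The softmax is the gradient of a convex function, which gives the first claim. Each wrong-class probability changes by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. So does their sum, which is the correct-class entry of $R$. The same holds for the loss $\log(1+\sum_{j\ne x+y}e^{H(x,y,j)-H(x,y,x+y)})$ of each input. ∎

For $x\ne y$, each class can be written uniquely as $j=2\lambda x+2(1-\lambda)y$ with $\lambda\in\mathbb Z_p$. The correct class is $\lambda=1/2$, and the ghosts are $\lambda=0,1$. Define

$$
G_\lambda(w)=\mathbb E_{x,y}\Phi(w)\big(x,y,2\lambda x+2(1-\lambda)y\big),\qquad G_{\rm dg}(w)=\mathbb E_x\Phi(w)(x,x,2x).
$$

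With $\kappa_3=p\kappa^3/(p-1)$, put $F_\lambda=\kappa_3\sum_mG_\lambda(w_m)$ for $\lambda\in\mathbb Z_p\cup\{\rm dg\}$. Note that $F_0=F_1$.

**Lemma A.3.**

*(a) The array $\Pi f+F_{\rm dg}/p$ equals $F_\lambda$ at class $\lambda$ when $x\neq y$. When $x=y$, it equals $F_{\rm dg}$ at $j=2x$ and $0$ elsewhere.*

*(b) Summing over $\lambda\in\mathbb Z_p\cup\{\rm dg\}$,*

$$
\sum_\lambda|G_\lambda(w)-G_\lambda(v)|\lesssim(\|w\|_A+\|v\|_A)^2\|w-v\|_A .
$$

*(c) If $u\in\mathcal U_k$ has amplitude $\beta$, then $G_{1/2}(u)=\beta^3$, $G_0(u)=G_1(u)=\beta^3/2$ and $G_{\rm dg}(u)=2\beta^3$. All other $G_\lambda(u)$ vanish.*

*Proof.* The orbits on $\mathbb Z_p^3$ are the $p$ sets indexed by $\lambda$, the set $\{(x,x,2x)\}$, and the remaining triples with $x=y$. The averages of $\Phi(w)$ over them are $(pG_\lambda-G_{\rm dg})/(p-1)$, $G_{\rm dg}$ and $-G_{\rm dg}/(p-1)$. The last value uses $\mathbb E\xi=0$. This proves (a).

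Expanding the square gives $G_{\rm dg}=4\,\mathbb E_x\xi(2x)\theta(x)^2$ and

$$
G_\lambda=2\sum_{l\ne0}\hat\xi(l)\,\hat\theta(-2\lambda l)\,\hat\theta(-2(1-\lambda)l)+\mathbf 1_{\lambda\in\{0,1\}}\,\mathbb E_x\xi(2x)\theta(x)^2 .
$$

For $l\neq0$, the map $\lambda\mapsto-2\lambda l$ is a bijection. So the trilinear version of this formula, summed in absolute value over $\lambda$, is bounded by a constant times the product of the three $A$-norms. Telescoping gives (b).

For (c), the sum over $l$ vanishes unless $2\lambda$ and $2(1-\lambda)$ both lie in $\{\pm1\}$. This forces $\lambda=1/2$, and the stated values follow by substitution. ∎

### A.2 Step 1: The Decoupled Flow

**Lemma A.4.** *A ticket with initial misalignment $D$ exists on $[0,s_\infty)$ and satisfies*

$$
\alpha\asymp\beta\asymp\frac1{\tau+D^2},\qquad \beta'=2\beta^2+O(1),\qquad \big|(g,r)-\beta(\sqrt2e^{i\phi},e^{2i\phi})\big|\lesssim1 .
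$$

*The derivative of $V_{K_0}$ at $\bar w_m(s)$ has operator norm at most $2/\tau+4$ for both $\|\cdot\|_2$ and $\|\cdot\|_A$.*

*Proof.* Let $z=g^2r^*=\alpha^2\beta e^{iD(s)}$, with $D(0)=D$. By (3.1), $2\beta^2-\alpha^2=1$ and $z'=\alpha^2(4\beta^2+\alpha^2)>0$. In particular $\operatorname{Im}z$ is constant. These are the conservation laws of He et al. (2026a, §B.5). Moreover,

$$
\beta'=(2\beta^2-1)\cos D(s),\qquad D'(s)=-(4\beta+\alpha^2/\beta)\sin D(s).
$$

Write $\beta=\coth(\sqrt2U)/\sqrt2$ and $\alpha=1/\sinh(\sqrt2U)$. Then $U(0)=s_\infty$ and $U'=-\cos D(s)$, so

$$
U=\tau+\int_0^s\big(1-\cos D(v)\big)\,dv .
$$

Thus $U\ge\tau$, which gives existence and $\beta\le1/(2\tau)+1$.

Since $|D(s)|$ is nonincreasing, $U\lesssim\tau+D^2$. On $[0,s_\infty/2]$ the magnitudes are bounded, so $|D(s)|\gtrsim|D|$ there. This gives $U\gtrsim D^2$ for $s\ge s_\infty/2$, and at earlier times $U\ge\tau\gtrsim D^2$. Hence $U\asymp\tau+D^2$, proving the first claim.

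We have $|\operatorname{Im}z|\le1$ and $\operatorname{Re}z\ge-1$, so $|z-|z||\lesssim1$. The next two claims follow from $\beta'=\operatorname{Re}z/\beta$, from $|r-\beta e^{2i\phi}|=|z-|z||/\alpha^2$, and from $|\alpha-\sqrt2\beta|\le1$.

The derivative of $V_{K_0}$ acts separately on each frequency. By (3.1), its norm there is at most the top eigenvalue of $\begin{pmatrix}2\beta&2\alpha\\2\alpha&0\end{pmatrix}$. This eigenvalue is $\beta+\sqrt{\beta^2+4\alpha^2}\le4\beta\le2/\tau+4$. ∎

Put $B_m(s)=\|\bar w_m(s)\|_A$. Then $B_m\asymp\sum_k(\tau+(D_m^k)^2)^{-1}$, so $B_m$ is nondecreasing up to a constant factor. Let $u_m(s)\in\mathcal U_{k_m}$ have the output magnitude $\beta_m$ and input phase $\phi_m$ of the winning ticket. Define

$$
L(s)=\kappa_3\sum_m\beta_m^3 .
$$

**Lemma A.5.** *There is an event of probability $1-O(Q^{-24})$, depending only on the multisets $\{|D_m^k|\}_k$, on which the following hold for all $\tau\ge\tau_c/p$. For $i\in[8]$,*

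$$
\sum_{m,k}\big(\tau+(D_m^k)^2\big)^{-i}\asymp N\tau^{-i},\qquad \sum_mB_m^i\lesssim p^{i-1}N\tau^{-i},\qquad \max_m\tau B_m\lesssim h. \tag{A.2}
$$

*At late times, for $i\in\{3,4\}$,*

$$
\sum_mB_m^2\|\bar w_m-u_m\|_A\le Q^{-20}N\tau^{-3},\qquad \sum_m\beta_m^i\asymp\sum_mB_m^i\asymp N\tau^{-i}, \tag{A.3}
$$

*and $L\asymp\Lambda$, $L'\asymp L/\tau$.*

*Proof.* The $Md$ misalignments are independent and uniform. Apply Chernoff's bound at the $O(\log M)$ dyadic values of $\varrho$ between $\sqrt{\tau_c/p}$ and $\pi$. With overwhelming probability, the number of tickets with $|D|\le\varrho$ is $\asymp Md\varrho$ throughout this range. Summing over dyadic shells gives the first part of (A.2), and Hölder's inequality gives the second.

The bound $\tau B_m\lesssim p$ always holds. Let $\varrho_0=\tau_c^{1/4}$, so that $p\varrho_0\le M^{-a/5}$. By a union bound, with probability at least $1-1/M$ no neuron has more than $\lceil10/a\rceil$ tickets with $|D|\le\varrho_0$. Then $B_m\lesssim1/\tau+p\varrho_0^{-2}\lesssim1/\tau$ at late times.

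Next put

$$
\Psi(\tau)=\sum_m\sum_{k\ne l}\big(\tau+(D_m^k)^2\big)^{-2}\big(\tau+(D_m^l)^2\big)^{-1}.
$$

Independence gives $\mathbb E\Psi\lesssim Md^2\tau^{-2}$. Apply Markov's inequality at $\tau=2^{-i}\tau_0$ for $i\ge0$, and use monotonicity in between. With probability $1-O(\tau_0^{1/4})$, at all late times,

$$
\Psi\lesssim Md^2\tau^{-9/4}\le pQ^{-24}N\tau^{-3}.
$$

By Lemma A.4, $\|\bar w_m-u_m\|_A\lesssim1+\sum_{k\neq k_m}(\tau+(D_m^k)^2)^{-1}$. Also $B_m\lesssim p\beta_m$. So the first sum in (A.3) is $\lesssim p^2(N\tau^{-2}+\Psi)$, which proves its bound.

Losing tickets contribute at most $\Psi\tau^{3-i}$ to the first sum in (A.2), for $i=3,4$. Hence $\sum_m\beta_m^i\asymp N\tau^{-i}$. The inequality $B_m^3\lesssim\beta_m^3+B_m^2\|\bar w_m-u_m\|_A$ and the bound $B_m\lesssim1/\tau$ complete (A.3). Finally, $L'=3\kappa_3\sum_m\beta_m^2(2\beta_m^2+O(1))\asymp\Lambda/\tau$. ∎

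We work on this event from now on. We will repeatedly use the following form of Grönwall's inequality. Suppose that $y_m(0)=0$ and

$$
y_m'\le(2/\tau+b)y_m+C\iota B_m^2,
$$

where $b,\iota\ge0$ and $\int b\,ds\lesssim1$. The integrating factor is comparable to $\tau^2$. Since $\tau B_m\lesssim h$ and $B_m$ is nondecreasing up to a constant,

$$
y_m(s)\lesssim B_m(s)\,\tau(s)^{-2}\int_0^s\tau(v)h(v)\iota(v)\,dv. \tag{A.4}
$$

### A.3 Step 2: The Symmetrized Flow before the Transition

Let $\tilde w_m$ start from the same initialization and solve

$$
\partial_t\tilde w_m=p\kappa V_{R(\Pi\tilde f)}(\tilde w_m),
$$

where $\tilde f$ is its output. This is the gradient flow of $p^2\ell(\Pi\tilde f)$. Both it and the exact flow exist for all $t$, because their losses are nonnegative. From now on, $F_\lambda$ refers to $\tilde f$.

Under $\Pi\tilde f$, let $q$ and $q_{\rm dg}$ be the probabilities of a wrong class for $x\ne y$ and $x=y$, respectively. With $Z=\sum_{\lambda\in\mathbb Z_p\setminus\{1/2\}}e^{F_\lambda}$,

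$$
q=\frac Z{Z+e^{F_{1/2}}},\qquad q_{\rm dg}=\frac{p-1}{p-1+e^{F_{\rm dg}}}.
$$

Let $\nu(\lambda)=e^{F_\lambda}/Z$ be the distribution on wrong classes, and let $\nu_0$ be the uniform distribution on them. Define

$$
\rho=\frac{pq}{p-1},\qquad s(t)=p\kappa\int_0^t\rho,\qquad S=R(\Pi\tilde f)/\rho .
$$

Then $\tilde w_m'=V_S(\tilde w_m)$. While the logits stay bounded, $\rho$ is bounded below, so the clock reaches every value of $s$ considered here.

For $x\neq y$ we have $S=\frac{p-1}p(\mathbf 1_{\lambda=1/2}-\nu)$, and for $x=y$ we have $S=(q_{\rm dg}/q)K_0$. Hence

$$
\eta:=\|S-K_0\|_1\le\sum_\lambda|\nu(\lambda)-\nu_0(\lambda)|+\frac2p\Big|\frac{q_{\rm dg}}q-1\Big|. \tag{A.5}
$$

Let $F^0_\lambda=\kappa_3\sum_mG_\lambda(u_m)$. By Lemma A.3(c), it equals $L,L/2,L/2,2L$ at $\lambda=1/2,0,1,{\rm dg}$, and vanishes elsewhere. Put

$$
\delta=\max_m\|\tilde w_m-\bar w_m\|_A/B_m,\qquad \vartheta=\sum_\lambda|F_\lambda-F_\lambda^0|.
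$$

For a small constant $c_0$, let $s_1$ be the late time at which $L=2\log(c_0p)$. The corresponding value of $\tau$ is $\tau_1\asymp\tau_c(\log p)^{-2/5}$.

**Proposition A.6.** *If $c_0$ is small enough, then on $[0,s_1]$,*

$$
\delta\lesssim p^{-2}\Lambda^{4/5}+\mathbf 1_{\rm late}\frac{e^{L/2}-1}{p(1+L)},\qquad \eta\lesssim1,\qquad \int_0^{s_1}(\delta+\eta)\frac h\tau\,ds\lesssim1 .
$$

*At early times $\sum_\lambda|F_\lambda|\lesssim p^2\Lambda$. At late times $\vartheta\lesssim L(\delta+Q^{-20})$ and $\vartheta\le\min\{1,L\}$.*

*Proof.* Fix a small $c_1\le1/4$. Work on the maximal initial subinterval of $[0,s_1]$ on which

$$
(1+\Lambda)\delta\le c_1,\qquad \int_0^s\delta h/\tau\le1. \tag{A.6}
$$

Hidden constants in this proof do not depend on $c_0$ or $c_1$.

*The residual.* At early times, Lemma A.3(b) and (A.2) give $\sum_\lambda|F_\lambda|\lesssim p^2\Lambda\le p^{-23}$. Hence $\eta\lesssim p^2\Lambda$.

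At late times, Lemma A.3(b) and (A.3) give $\vartheta\lesssim L(\delta+Q^{-20})$. For small $c_1$ this implies $\vartheta\le\min\{1,L\}$. It follows that

$$
\sum_{\lambda\in\mathbb Z_p\setminus\{1/2\}}|e^{F_\lambda}-1|\lesssim e^{L/2}-1 .
$$

Dividing by $p-1$ bounds the first term of (A.5), up to a factor of two. For the second term, if $L\le1$ then all logits are $O(L)$, so $|q_{\rm dg}/q-1|\lesssim L$. If $L\ge1$, then $Z\gtrsim p$ and $F_{\rm dg}\ge F_{1/2}-2$, so $q_{\rm dg}\lesssim q$. In both cases,

$$
\eta\lesssim(e^{L/2}-1)/p .
$$

*The weights.* By Lemmas A.1 and A.4, $y_m=\|\tilde w_m-\bar w_m\|_A$ satisfies

$$
y_m'\le(2/\tau+4+C\delta h/\tau)\,y_m+C\eta B_m^2 .
$$

So (A.4) applies with $\iota=\eta$. Early times contribute to $\delta$ at most a constant times

$$
\tau^{-2}\int_{\tau_0}^\infty p^3\,v\,(\tau_c/v)^{5/2}\,dv\lesssim p^{-2}\Lambda^{4/5}.
$$

At late times, use $L$ as the integration variable. We have $ds/\tau\asymp dL/L$ and $\tau\asymp\tau_cL^{-2/5}$. The contribution is therefore

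$$
\lesssim\frac{L^{4/5}}p\int_0^L(e^{v/2}-1)\,v^{-9/5}\,dv\lesssim\frac{e^{L/2}-1}{p(1+L)}.
$$

*Closing the argument.* These bounds give $(1+\Lambda)\delta\lesssim c_0+o(1)$ as $p\to\infty$. The same change of variable gives

$$
\int(\delta+\eta)\frac h\tau\,ds\lesssim p^{-1}(\log p)^{4/5}+\frac1p\int_0^{L(s_1)}\frac{e^{v/2}-1}v\,dv=o(1).
$$

For small $c_0$, both inequalities in (A.6) are strict. So the interval is all of $[0,s_1]$. ∎

### A.4 Step 3: The Symmetrized Flow after the Transition

Fix $c_0$. Write $s=s_1+\sigma\tau_1$ and $\hat\sigma=\sigma+1/\log p$. For a small constant $\sigma_0$, put $s_2=s_1+\sigma_0\tau_1$. In this subsection $B_m,u_m,\beta_m,\phi_m,N$ and $F^0_\lambda$ are evaluated at $s_1$. Hidden constants do not depend on $\sigma_0$.

**Proposition A.7.** *If $\sigma_0$ is small enough, the following hold on $[s_1,s_2]$.*

*(a) We have $\delta\lesssim\hat\sigma$, $\delta\le1/2$, $\eta\lesssim1$, $q\gtrsim p^{-1.1}$, and $\sum_\lambda|F_\lambda-F_\lambda^0|\le0.1\log p+O(1)$.*

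*(b) Both $-\log(p\,\ell(\Pi\tilde f))$ and $F_{1/2}-2F_0$ lie between $c\sigma\log p-C$ and $C\sigma\log p+C$.*

*(c) $\sum_m\beta_m^2\,|\hat{\tilde\theta}_m(3k_m)|\ge(c\sigma-C/\log p)\,N\tau_1^{-3}$.*

*Proof.* At $s_1$ we have $q_{\rm dg}<q$. Work on the maximal interval on which $q_{\rm dg}\le q$. There $\|S\|_1\le4$, so $\|\tilde w_m'\|_A\lesssim\|\tilde w_m\|_A^2$.

Since $B_m\lesssim1/\tau_1$, for small $\sigma_0$ both $\tilde w_m$ and $\bar w_m$ move by $O(\sigma B_m)$. Also $\delta(s_1)\lesssim1/\log p$. Thus $\delta\lesssim\hat\sigma$, and (A.3) gives

$$
\sum_mB_m^2\|\tilde w_m(s)-u_m\|_A\lesssim\hat\sigma N\tau_1^{-3}. \tag{A.7}
$$

By Lemma A.3(b), $\sum_\lambda|F_\lambda-F_\lambda^0|\lesssim\hat\sigma\log p$. For small $\sigma_0$ this is at most $0.1\log p+O(1)$. In particular, the sum of $|e^{F_\lambda}-1|$ over $\lambda\in\mathbb Z_p\setminus\{0,1,1/2\}$ is $O(p^{0.1})$.

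It follows that $q\gtrsim p^{-1.1}$ and $q_{\rm dg}\lesssim p^{-2.9}$. The interval is therefore all of $[s_1,s_2]$, and (a) holds.

*The residual.* The wrong classes other than the ghosts are still almost equally likely. Put

$$
\chi=2e^{F_0}/Z\in[0,1],\qquad K_1=\tfrac12(\mathbf 1_{j=2x}+\mathbf 1_{j=2y})-1/p .
$$

Then

$$
\|S-(K_0-\chi K_1)\|_1\lesssim p^{-1/2}. \tag{A.8}
$$

Consider $u\in\mathcal U_k$ with amplitude $\beta$, and write $v=\omega kx+\phi$. Formula (A.1) gives

$$
\begin{aligned}
V_{K_0}(u)&=\beta^2\big(2\sqrt2\cos v,\ \ 2\cos(\omega kj+2\phi)\big),\\
V_{K_1}(u)&=\beta^2\big(\sqrt2(\cos v+\cos3v),\ \ \cos(\omega kj+2\phi)\big).
\end{aligned} \tag{A.9}
$$

For the second line, the two components are $2\xi(2x)\theta(x)$ and $\theta(j/2)^2-\mathbb E\theta^2$. Consequently,

$$
\|V_{K_0}(u)\|_2^2=6\beta^4,\qquad \langle V_{K_0}(u),V_{K_1}(u)\rangle=3\beta^4,\qquad \|V_{K_1}(u)\|_2^2=\tfrac52\beta^4 .
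$$

*The logits.* We have $G_{1/2}=\langle\!\langle K_0,\Phi\rangle\!\rangle$ and $G_0=\langle\!\langle K_1,\Phi\rangle\!\rangle$. Differentiate along the flow, then replace $\tilde w_m$ by $u_m$ and $S$ by $K_0-\chi K_1$. Lemma A.1, (A.7), (A.8) and $B_m\lesssim1/\tau_1$ bound the errors. With $I=\kappa_3\tau_1\sum_m\beta_m^4\asymp\log p$, we obtain

$$
\frac{dF_{1/2}}{d\sigma}=(6-3\chi)I+O(\hat\sigma\log p),\qquad \frac{dF_0}{d\sigma}=\big(3-\tfrac52\chi\big)I+O(\hat\sigma\log p).
$$

For small $\sigma_0$, the second formula shows that $F_0$ increases. Since $F_0(s_1)=\log p+O(1)$, we have $Z\asymp e^{F_0}$ and $\chi\gtrsim1$ throughout.

Shrink $\sigma_0$ if necessary. The $\sigma$-derivatives of $F_{1/2}-F_0$ and $F_{1/2}-2F_0$ have main terms $(3-\chi/2)I$ and $2\chi I$, so both are $\asymp\log p$. At $s_1$ these two quantities equal $\log p+O(1)$ and $O(1)$. Since $\ell(\Pi\tilde f)\asymp e^{F_0-F_{1/2}}$, part (b) follows.

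*The third harmonic.* Let

$$
H_m=-2\,\mathbb E_x\tilde\theta_m(x)\cos(3\omega k_mx+3\phi_m),
$$

so that $|H_m|\le2|\hat{\tilde\theta}_m(3k_m)|$. This linear functional vanishes at $u_m$. By (A.7), $\sum_m\beta_m^2|H_m(s_1)|\lesssim N\tau_1^{-3}/\log p$. By (A.8) and (A.9),

$$
H_m'=\sqrt2\,\chi\beta_m^2+O\big(B_m\|\tilde w_m-u_m\|_A+p^{-1/2}B_m^2\big).
$$

Multiply by $\beta_m^2$ and sum over $m$. By (A.3) and (A.7), the result is at least $(c-C\hat\sigma)N\tau_1^{-4}$. Integrating over a time $\sigma\tau_1$ proves (c). ∎

### A.5 Step 4: Comparison with the Exact Flow

We run the exact flow on the same clock $s$. Put $\Delta_m=w_m-\tilde w_m$ and $\varepsilon=\|f-\Pi\tilde f\|_\infty$.

**Proposition A.8.** *Outside a further event of probability at most $Q^{-1/2}$, on $[0,s_2]$ we have*

$$
\varepsilon\le Q^{-10}\Lambda,\qquad \|\Delta_m\|_A\le Q^{-5}\Lambda B_m\quad\text{for all }m. \tag{A.10}
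$$

*Proof.* From Propositions A.6 and A.7 we use only that $\delta,\eta\lesssim1$ and $\int(\delta+\eta)h/\tau\,ds\lesssim1$.

*Sampling error.* Applying independent uniform affine maps $T_m$ to the initial neurons does not change their law. It replaces $\tilde w_m$ by $T_m\tilde w_m$. It leaves $\Pi\tilde f$, the clock, the $B_m$ and the event of Lemma A.5 unchanged. We condition on the neurons before these maps are applied.

Each entry of $Y=\tilde f-\Pi\tilde f$ is then a sum of independent centered terms of size $O(\kappa^3B_m^3)$. Each entry of $Y'$ is such a sum with terms of size $O(\kappa^3B_m^4)$. Bound the maximum over the $p^3$ entries by the Euclidean norm and use (A.2). With $e_0(s)=\Lambda/\sqrt N$, this gives

$$
\mathbb E\|Y(0)\|_\infty\lesssim p^4e_0(0),\qquad \mathbb E\|Y'(s)\|_\infty\lesssim p^5e_0(s)/\tau .
$$

Hence the random variable

$$
\Xi=\frac{\|Y(0)\|_\infty}{e_0(0)}+\int_0^{s_2}\frac{\|Y'\|_\infty}{e_0}\,ds
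$$

has expectation $O(p^5\log M)$. By Markov's inequality, $\Xi\le Q$ with probability at least $1-Q^{-1/2}$. Since $e_0$ is increasing, on this event

$$
\|Y\|_\infty\le Q\Lambda/\sqrt N\quad\text{on }[0,s_2]. \tag{A.11}
$$

In particular, (A.10) holds strictly at $s=0$. We work on the maximal interval on which it holds.

*Individual neurons.* Let $J=(R(f)-R(\Pi\tilde f))/\rho$. By Lemma A.2, $|J|\lesssim\varepsilon|S|$. We have

$$
\Delta_m'=V_S(w_m+\tilde w_m,\Delta_m)+V_J(w_m).
$$

Compare the first term with $2V_{K_0}(\bar w_m,\Delta_m)$. By Lemmas A.1 and A.4, in either norm it is at most $(2/\tau+b)\|\Delta_m\|$, where

$$
b=4+C(\delta+\eta+Q^{-5}\Lambda)\,h/\tau,\qquad \int b\,ds\lesssim1 .
$$

Also $\|V_J(w_m)\|_A\lesssim\sqrt p\,Q^{-10}\Lambda B_m^2$. Now (A.4) gives

$$
\|\Delta_m\|_A\lesssim p^{3/2}Q^{-10}\Lambda B_m .
$$

This strictly improves the second part of (A.10).

*The whole network.* Let $X^2=\sum_m\|\Delta_m\|_2^2$. Taylor's formula gives

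$$
\sum_m\langle\Delta_m,V_J(w_m)\rangle=\kappa^{-3}\langle\!\langle J,f-\tilde f\rangle\!\rangle+O\Big(\varepsilon\sum_mB_m\|\Delta_m\|_A^2\Big).
$$

The remainder is $O(\varepsilon p^2X^2/\tau)$, and $\int\varepsilon p^2/\tau\,ds\lesssim1$.

Write $f-\tilde f=(f-\Pi\tilde f)-Y$. By Lemma A.2, the first part pairs nonpositively with $J$. The second part contributes $O(\varepsilon\|Y\|_\infty)$. Therefore

$$
(X^2)'\le2(2/\tau+b_1)X^2+C\kappa^{-3}\varepsilon\|Y\|_\infty,\qquad \int b_1\,ds\lesssim1. \tag{A.12}
$$

Let $X_*$ be the maximum of $\tau X$ on our interval. By (A.11), Cauchy–Schwarz and (A.2),

$$
\varepsilon\le\|Y\|_\infty+C\kappa^3\sum_mB_m^2\|\Delta_m\|_A\lesssim\frac\Lambda{\sqrt N}\,(Q+p^2X_*). \tag{A.13}
$$

Since $\kappa^{-3}=N/(\Lambda\tau^3)$, the forcing term in (A.12) is $\lesssim\Lambda\tau^{-3}Q(Q+p^2X_*)$. Integrating with the factor $\tau^4$ yields

$$
\tau^4X^2\lesssim Q(Q+p^2X_*)\int_\tau^\infty v\,(\tau_c/v)^{5/2}\,dv\lesssim Q(Q+p^2X_*)\,\tau^2\Lambda .
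$$

As $\Lambda\le p^{5/2}$, we get $X_*^2\lesssim p^{5/2}Q(Q+p^2X_*)$, and so $X_*\lesssim p^{9/2}Q$. Then (A.13) and $N\ge Q^{59}$ give $\varepsilon\le Q^{-27}\Lambda$. This strictly improves the first part of (A.10), so the interval is all of $[0,s_2]$. ∎

### A.6 Proof of Theorems 3.1 and 3.2

The total failure probability is at most $Q^{-1/2}+O(Q^{-24})\le M^{-a/300}$. On $[0,s_2]$ we have $\Lambda\lesssim\log p$, $\|w_m\|_A\asymp B_m$ and $\ell(t)\asymp\ell(\Pi\tilde f)$.

*The loss.* Proposition A.7(b) allows us to choose $\gamma_0>0$ so that $\ell<p^{-1-\gamma_0}$ at $s_2$. By monotonicity of the loss, every time in the theorems has $s(t)\le s_2$.

We have $|\ell-\log p|\le2\|f\|_\infty$. Moreover, $\|f\|_\infty$ is $o(1)$ at early times and $O(L)$ at late times. So every $t\in\mathcal T$ is late and has $L\gtrsim1$.

At late times before $s_1$, we have $Z\asymp p$ and $\vartheta\le1$. Hence

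$$
\ell\asymp\log(1+pe^{-L}),\qquad e^{L/2}/p\lesssim\zeta\lesssim1 .
$$

In particular $\ell\asymp1/p$ at $s_1$.

*Part (i).* Always $\zeta\ge p^{-1/2}$. Before $s_1$, Proposition A.6 gives $\delta\lesssim\zeta/\log p\asymp\Gamma$. Indeed, this is immediate when $L\ge\frac12\log p$, and otherwise $\delta\lesssim p^{-3/4}$. After $s_1$, Proposition A.7 gives $\delta\lesssim\hat\sigma\asymp\Gamma$. The additional error in (A.10) is smaller than $\Gamma$.

*Part (ii).* We have $p\kappa t=\int_0^{s(t)}ds/\rho$. At early times $\rho=1+O(p^2\Lambda)$, which changes this integral by $O(\tau_0)$. At late times $p^{-2}\lesssim\rho\lesssim1$. Thus every $t\in\mathcal T$ satisfies

$$
|p\kappa t-s_\infty|\lesssim p^2\tau_0\le Q^{-99}.
$$

For $t\in\mathcal T$ before $s_1$, every margin of $\Pi\tilde f$ is at least $L/2-2\vartheta\ge L/4$. After $s_1$, every margin is at least $0.7\log p$, by Proposition A.7(a). By (A.10), all margins of $f$ are positive.

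*Part (iii).* Use $\operatorname{dist}_A(w_m,\mathcal U_{k_m})\le\|w_m-\bar w_m\|_A+\|\bar w_m-u_m\|_A$. Part (i) and (A.3) give $\mathrm{Dev}\lesssim\Gamma$.

The number of neurons with $|D_m^{k_m}|\le\varrho_0=\tau_c^{1/4}$ is $O(Md\varrho_0)\le M^{1-a/5}$. Applying (A.2) at $\tau=\varrho_0^2$ shows that the other neurons contribute $O(p^2Md\varrho_0^{-5})$ to $\sum_mB_m^3$. On $\mathcal T$ we have $\tau\lesssim\tau_c$, so the full sum is $\gtrsim Md\tau_c^{-5/2}$. The ratio is $O(p^2\tau_c^{5/4})\le M^{-a}$.

*Part (iv).* For large $C$, the condition $\ell\ge C/p$ forces $s\le s_1$. By Lemma A.3(a), the error is at most

$$
\varepsilon+\vartheta+|F_{\rm dg}|/p\lesssim L\delta+(\log p)/p\lesssim\zeta .
$$

*Theorem 3.2.* For large $C$, the hypothesis forces $s>s_1$, and Proposition A.7(b) gives $\sigma\asymp\gamma$. Part (iii) gives $\mathrm{Dev}\lesssim\gamma$. Proposition A.7(c), together with (A.10), (A.3) and $\|w_m\|_A\gtrsim\beta_m$, gives $\mathrm{Har}\gtrsim\gamma$. Finally, for $x\ne y$,

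$$
f(x,y,x+y)-2f(x,y,2x)=F_{1/2}-2F_0+o(1),
$$

and Proposition A.7(b) completes the proof. ∎

## B Proof of Results for Theoretical Extensions in Section 4

Keep the notation of Appendix A, now with $s_\infty=1$. The symmetry group consists of the maps

$$
(x,y,j)\mapsto(\mu x+b_1,\ \mu y+b_2,\ \mu j+b_1+b_2).
$$

It preserves the initial law and the absolute misalignments. The gradient $V_K$ now has three components, and kernels need not be symmetric in $(x,y)$. Lemmas A.1 and A.2 hold with the same proofs.

**Step 1: The Decoupled Flow.** A ticket satisfies

$$
g_1'=g_2^*r,\qquad g_2'=g_1^*r,\qquad r'=g_1g_2 .
$$

The three squared moduli have the same derivative, so the moduli stay equal to a common value $\beta$. For $z=g_1g_2r^*$ we have $z'=3\beta^4$. Consequently,

$$
D'(s)=-3\beta\sin D(s),\qquad \frac1\beta=\tau+\int_0^s\big(1-\cos D(v)\big)\,dv .
$$

The proof of Lemma A.4 now gives $\beta\asymp(\tau+D^2)^{-1}$, $|z-|z||\lesssim1$ and $\beta'=\beta^2+O(1)$. It also shows that the ticket is within $O(1)$ of the aligned cone. The derivative of the vector field has norm at most $2\beta\le2/\tau$. Lemma A.5 uses only these properties, so it holds unchanged.

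**Step 2: The Symmetrized Flow.** There are only two orbits on triples, namely $j=x+y$ and $j\ne x+y$. Hence $\Pi\tilde f=\hat LK_0$ for a scalar $\hat L$, and

$$
R(\Pi\tilde f)=\rho K_0,\qquad \rho=\frac p{p-1+e^{\hat L}} .
$$

On the clock $s(t)=p\kappa\int_0^t\rho$, the symmetrized flow is exactly the decoupled flow. Thus $\delta=\eta=0$. Pairing with $K_0$ gives

$$
\hat L=\frac{\kappa_3}2\sum_{m,k}\operatorname{Re}z_m^k .
$$

By (A.2), $|\hat L|\lesssim\Lambda$ at all times and $\hat L\asymp\Lambda$ at late times.

The proof of Proposition A.8 therefore applies with $s_2=1-\tau_c/p$. It gives $\ell\asymp\log(1+pe^{-\hat L})$ on $[0,s_2]$. At $s_2$ we have $\hat L\gtrsim p^{5/2}$, so $\ell<e^{-p^2}$. As before, times with $\ell\le\log p-1$ are late. Part (i) now follows from (A.3) and (A.10), since $Q^{-5}\Lambda\le Q^{-4}$.

**Step 3: Convergence of the Loss.** Until $\hat L$ first reaches $5\log p$, we have $\rho\gtrsim p^{-4}$. The computation in §A.6 shows that this happens at a time with $p\kappa t\le1+O(p^4\tau_0)$. At that time $\ell\lesssim p^{-4}$.

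From then on, the summed loss $\mathcal L=p^2\ell$ is at most $1/p$. So every margin is at least $1$, and the wrong-class probability of each input is at least half its loss.

We finish with a homogeneity argument in the manner of Lyu and Li (2020). Since $f$ is cubic in $W$,

$$
-\langle W,\nabla\mathcal L\rangle=3\sum_{x,y,j}\mathrm{smax}(f)_j\,\big(f(x,y,x+y)-f(x,y,j)\big)\ge\mathcal L .
$$

In the Euclidean norm, $\int_0^\infty\|\nabla\mathcal L\|^2dt\le\mathcal L(0)$, and therefore $\|W(t)\|\le\|W(0)\|+\sqrt{t\,\mathcal L(0)}$. Suppose that $\mathcal L$ had a positive limit. Then $\|\nabla\mathcal L\|^2\ge\mathcal L^2/\|W\|^2$ would be bounded below by a positive multiple of $1/(1+t)$, contradicting its integrability. Hence $\mathcal L\to0$. ∎

## C Comparison with Existing Results

| Work | Dynamics analyzed | Conclusion |
|---|---|---|
| He et al. (2026a), §5.4 | Exact flow, single-frequency start | Frequency preserved while the loss is $\log p-o(1)$ |
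| He et al. (2026a), §5.5 and §6.1 | Decoupled flow | Phase alignment and lottery |
| He et al. (2026b) | Approximate projected flow, then training of scalars | Spectral features for finite groups, and population-level voting for Abelian groups |
| Wang et al. (2026) | Truncated flow | Blow-up time selects the frequency |
| Yarotsky et al. (2026) | Complex multiplicative model, squared loss, vanishing initialization | Frequencies learned one at a time by greedy matching |
| Theorems 3.1 and 3.2 | Exact cross-entropy flow, finite width, shared embedding | Lottery, alignment and voting down to loss of order $1/p$, and their breakdown beyond it |
| Theorem 4.1 | Exact cross-entropy flow, finite width, separate embeddings | Pattern persists to loss $e^{-p^2}$, and the loss tends to zero |

The preservation theorem of He et al. (2026a) permits smaller widths and smaller $\kappa$ than Assumption 2.2. He et al. (2026b) permit general groups and spherical initialization. We do not extend those aspects. Under our assumptions, we replace the approximate and staged dynamics by the exact flow, follow it until the task is solved, and locate the point at which the single-frequency description ends.
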